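# Stale messages as momentum: exact and accelerated asynchronous Gibbs sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Gibbs samplers avoid waiting for the network by using out-of-date values, which generally biases them and can make them diverge. We show that out-of-date values can instead supply momentum. We study targets in which each worker holds an arbitrary convex potential and workers interact through Gaussian links, each with its own latency. Our sampler passes the stale values it receives through a short auxiliary chain. It is exact, and it needs no barrier, coordinator or accept–reject step. We prove that its Kullback–Leibler divergence from the target halves every $\lceil 26\Theta\rceil$ updates, where $\Theta$ weights each link by its own latency and involves no dimension or smoothness constant. If delay-free Gibbs sampling relaxes in $R$ sweeps, as measured by entropy tensorization, and all latencies are at most $\tau$, then $\Theta\le\tau\sqrt{3R}$. For every latency profile on a path, no distributed sampler improves the worst-case rate by more than a universal constant.

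## 1 Introduction

On a compute cluster, a message can take far longer to arrive than a local Gibbs update takes to compute. A sampler must either leave its workers idle or let them use stale values.

Terenin, Simpson and Draper (2020) study the second choice. Without correction it can diverge on Gaussian targets (Johnson et al., 2013). Under Dobrushin's weak dependence condition its bias is bounded, but not zero (De Sa et al., 2016; Daskalakis et al., 2018). Terenin et al. propose a Metropolis–Hastings correction, which they analyze under a contraction assumption and without a rate in terms of the delays. Other methods reproduce a sequential chain faithfully (Gonzalez et al., 2011; Feng et al., 2021), and so inherit its slow mixing under strong dependence.

Terenin et al. close by asking how delays affect performance quantitatively. They also ask for *partially asynchronous* methods, which would hide latency and might even mix better. We answer both questions for log-concave targets with Gaussian links. This class contains latent Gaussian models and mixed-effects models with log-concave likelihoods and fixed variance parameters. Synchronous Gibbs samplers for such targets were analyzed by Vono et al. (2022) and Yuan et al. (2023).

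The idea is to replace each link by a discretized string, along which waves travel at exactly the speed of the network. A worker's update then depends on its neighbor only through values that have had time to arrive, and the waves in transit carry momentum. Treating a delay as a transmission line is a classical way to stabilize teleoperation (Anderson and Spong, 1989; Niemeyer and Slotine, 1991). The connection between overrelaxation and wave equations goes back to Garabedian (1956).

The closest sampling results concern acceleration without delays. Overrelaxed Gibbs sampling is due to Adler (1981), with extensions by Neal (1998) and Fox and Parker (2017). Chen et al. (2026) alternate a Gaussian reflection with a conditional *half-turn*, a term we borrow, and prove square-root acceleration in $L^2$ for smooth targets. See also Yuan et al. (2026) and arXiv:2612.45195. From the analysis of underdamped Langevin dynamics by Lu (2026) we take the idea of pairing momentum with an optimal transport displacement.

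Our contribution is to obtain exactness and acceleration from stale values, at a rate governed by the individual latencies. Since workers cannot agree to refresh or stop together, the proof must handle a discrete-time chain whose sites refresh independently. We do this in relative entropy and at deterministic times, using an entropic Blaschke–Santaló inequality and a tensor power argument.

## 2 Delay-line Gibbs Sampling

We use the following notation.

1. Worker $i$ holds $x_i\in\mathbb R^{d_i}$ and a lower semicontinuous convex function $V_i$, which may equal $+\infty$.
2. A link $e=\{i,j\}$ carries matrices $A_{ei},A_{ej}$. The target is the probability measure
$$\mu(dx)\propto\exp\Big(-\sum_iV_i(x_i)-\frac12\sum_{e=\{i,j\}}|A_{ei}x_i-A_{ej}x_j|^2\Big)dx.\tag1$$
3. One local update takes one *tick*. Link $e$ has an integer latency $\tau_e\ge1$: the $t$-th iterate $x_i(t)$ may use $x_j(s)$ only for $s\le t-\tau_e$. This is bounded staleness (Ho et al., 2013) with a separate bound on each link. We write $\tau_{\max}=\max_e\tau_e$.
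4. We put $D_i=2\sum_{e\ni i}\tau_eA_{ei}^TA_{ei}$ and assume that it is invertible. Directions that enter no link can be integrated out, which preserves convexity by Prékopa's theorem.

For each link we introduce *beads* $y_{e,1},\dots,y_{e,2\tau_e-1}$, strung between the ends $y_{e,0}=A_{ei}x_i$ and $y_{e,2\tau_e}=A_{ej}x_j$. The extended target is
$$\tilde\mu(dx,dy)\propto\exp\Big(-\sum_iV_i(x_i)-\sum_e\tau_e\sum_{k=1}^{2\tau_e}|y_{e,k}-y_{e,k-1}|^2\Big)dx\,dy.\tag2$$
Each link has $2\tau_e$ increments of variance $1/(2\tau_e)$. Hence the $x$-marginal is exactly $\mu$, and given $x$ the beads form independent Brownian bridges.

Call a density $q$ *$D$-log-concave* if $q(x)e^{x^TDx/2}$ is log-concave.

**Definition 1 (Half-turn).** A half-turn for a $D$-log-concave density $q$ is a $q$-preserving Markov kernel $x\mapsto x'$ such that, when $x\sim q$,
$$\big(\mathbb E\,e^{v\cdot(x+x')/4}\big)^2\;\mathbb E\,e^{-v\cdot x}\le e^{v^TD^{-1}v/2}\qquad\text{for all }v.\tag3$$

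Appendix B proves that a half-turn always exists, and that each of the following is one.

- For Gaussian $q$: reflection about the mean.
- In one dimension: $x'=F^{-1}(1-F(x))$, where $F$ is the distribution function of $q$.
- For $\log q\in C^2$ of at most exponential growth: one exact Hamiltonian Monte Carlo trajectory with mass matrix $D$ and duration $\pi$.

Both endpoints of a link keep a copy of its beads, each numbering them from its own end. They share a random seed. For every bead and every $s\ge1$, the seed supplies an independent coin with success probability $p\in(0,1]$ and a standard Gaussian vector $g$. Both copies start from the same draw of $\tilde\mu(dy\mid x(0))$.

**Algorithm 2 (Delay-line Gibbs sampling).** For $t=1,2,\dots$, worker $i$ does the following.

(i) For each link $e=\{i,j\}$, set $y_{e,0}=A_{ei}x_i(t-1)$ and $y_{e,2\tau_e}=A_{ej}x_j((t-\tau_e)_+)$. Visit $k=2\tau_e-1,\dots,1$ in order, skipping those with $s:=t-\lceil k/2\rceil\le0$. With $\bar y=(y_{e,k-1}+y_{e,k+1})/2$ and the bead's $s$-th coin and Gaussian, set
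$$y_{e,k}\leftarrow\begin{cases}\bar y+g/\sqrt{4\tau_e}&\text{if the coin succeeds,}\\ 2\bar y-y_{e,k}&\text{otherwise.}\end{cases}$$

(ii) Form the $D_i$-log-concave density
$$q_i(x)\propto\exp\Big(-V_i(x)-\sum_{e\ni i}\tau_e|A_{ei}x-y_{e,1}|^2\Big).$$
With probability $p$, draw $x_i(t)$ from $q_i$. Otherwise obtain it from $x_i(t-1)$ by a half-turn.

(iii) Send $A_{ei}x_i(t)$ along each link $e$.

Only sampled values are transmitted. A reflection in (i) swaps two adjacent increments, so a full sweep of reflections rotates a circular buffer. After start-up, step (i) can therefore be carried out with $O(1+p\tau_e)$ vector operations per link on average.

To state the rate, define the latency-weighted norm
$$|x|_M^2=x^TMx=\sum_{e=\{i,j\}}\tau_e^2\big(|A_{ei}x_i|^2+|A_{ej}x_j|^2\big).$$
Let $C$ be any constant for which Talagrand's inequality $W_{2,M}^2(\rho,\mu)\le2C\,\mathrm{KL}(\rho\|\mu)$ holds for all $\rho$, where $W_{2,M}$ is the Wasserstein distance in this norm. If $\mu$ is $Q$-log-concave, one may take $C=\lambda_{\max}(Q^{-1}M)$. Put
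$$\Theta=\sqrt{2C+\tau_{\max}^2}.$$

**Theorem 3 (Exactness and acceleration).** Let $\mu_t$ be the law of $x(t)=(x_i(t))_i$.

(a) The iterates do not depend on when messages arrive. If each message is on time for its latency $\tau_e$, no worker ever waits. If $\mu_0=\mu$, then $\mu_t=\mu$ for all $t$.

(b) Let $N=\lceil10/p+16p\Theta^2\rceil$. For every $\mu_0$ and every $t$,
$$\mathrm{KL}(\mu_t\|\mu)\le2^{-\lfloor t/N\rfloor}\,\mathrm{KL}(\mu_0\|\mu).$$
In particular, $p=1/\Theta$ gives $N=\lceil26\Theta\rceil$.

(c) In stationarity, every $f\in L^2(\mu)$ has integrated autocorrelation time at most $7N$.

*Proof.* Appendix A. ∎

The mixing time depends only logarithmically on the initial divergence, so no warm start is needed. A poor choice of $p$, or a late message, costs time but introduces no bias.

### 2.1 Comparison with other samplers

Let $R$ be the smallest constant such that, for all $\rho$,
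$$\mathrm{KL}(\rho\|\mu)\le R\sum_i\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid x_{-i})\,\|\,\mu(\cdot\mid x_{-i})\big).$$
This approximate tensorization constant is the standard entropic time scale, in sweeps, of delay-free random-scan Gibbs sampling. For Gaussian targets it equals the relaxation time (see Ascolani et al., 2024).

**Corollary 4 (Square-root speed-up).** For every target (1), one may take $\Theta\le\tau_{\max}\sqrt{3R}$.

*Proof.* Let $S_i=\sum_{e\ni i}A_{ei}^TA_{ei}$ and $S=\mathrm{diag}(S_i)$. The full conditional of $x_i$ is $S_i$-log-concave, so it satisfies a log-Sobolev inequality with constant 1 in the $S_i$-norm. Summing over $i$ gives one for $\mu$ with constant $R$ in the $S$-norm. This implies Talagrand's inequality with the same constant (Result 6). Finally, $M\preceq\tau_{\max}^2S$ and $R\ge1$. ∎

Thus a sampler whose every remote value is $\tau$ sweeps old beats the time scale of Gibbs sampling with *instantaneous* communication whenever $\tau\ll\sqrt R$.

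For the converse, call a procedure a *distributed sampler* if each $V_i$ is initially known only to worker $i$ and information takes $\tau_e$ ticks to cross $e$. Computation, message size and shared randomness are unrestricted.

**Theorem 5 (Optimality).** Take a path with arbitrary latencies, and let $\Delta$ be their sum. Let $\ell\ge\tau_{\max}$ and $\varepsilon=e^{-2\Delta/\ell}$. There are two Gaussian targets with a common $\Theta\le4\ell$, and a common initial law, with the following property. For every distributed sampler and every $t<\frac\Theta8\log\frac1\varepsilon$, one of the two targets has
$$\mathrm{KL}(\mu_t\|\mu)\ge\varepsilon\,\mathrm{KL}(\mu_0\|\mu)>0.$$

*Proof.* Appendix C. ∎

## 3 Examples

### 3.1 Gaussian process regression: slow links can be free

Place workers at $s_0<\dots<s_n$ with gaps $\delta_k=s_{k+1}-s_k\le1$. Take the prior covariance $\Sigma_{kl}=e^{-|s_k-s_l|}$ and any log-concave likelihood at each site. The prior potential is
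$$\frac{x_0^2}2+\sum_k\frac{(x_{k+1}-e^{-\delta_k}x_k)^2}{2(1-e^{-2\delta_k})},\tag4$$
so the posterior has the form (1) and is $\Sigma^{-1}$-log-concave.

Let $I_k=[s_k,s_{k+1}]$. On $I_k$ put $\varsigma=\tau_k/\delta_k$, the latency per correlation length. Bounding an eigenvalue by the largest row sum gives
$$C=\lambda_{\max}(\Sigma M)\le\max_l\sum_k\frac{\tau_k^2\,e^{-\mathrm{dist}(s_l,I_k)}}{1-e^{-\delta_k}}\le3\max_l\int_{s_0}^{s_n}\varsigma(s)^2e^{-|s-s_l|}ds.\tag5$$
The last step uses $\delta^2\le3(1-e^{-\delta})^2$ for $\delta\le1$. The rate is therefore set by a local root-mean-square latency.

Suppose that $\delta_k=1/\ell$, that every $\ell$-th link has latency $\tau$, and that the others have latency 1. Then $\Theta=O(\ell+\tau\sqrt\ell)$, so latencies up to $\sqrt\ell$ cost only a constant factor. For weak likelihoods, delay-free Gibbs sampling needs order $\ell^2$ sweeps. A method whose communication rounds all wait for the slowest link needs order $\tau\ell$ ticks in the worst case, by Theorem 5.

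### 3.2 Mixed-effects regression: a parameter server

Let a server hold $\theta\sim N(0,\kappa I)$. Let worker $i\le n$ hold $\beta_i\sim N(\theta,I)$ and a log-concave likelihood for $\beta_i$, at latency $\tau_i$ from the server. Since
$$|x|_M^2\le\sum_i\tau_i^2\big(3|\theta|^2+2|\beta_i-\theta|^2\big),$$
comparison with the prior gives $C\le\max\{3\kappa\sum_i\tau_i^2,\,2\tau_{\max}^2\}$, whatever the data. If every likelihood is $\alpha$-strongly log-concave, exchanging the roles of $\theta$ and $\beta_i$ gives $C\le\tau_{\max}^2\max\{3/\alpha,2\}$, which does not depend on $n$.

### 3.3 Jacobi sampling and dense interactions

Consider $\exp(-\sum_iV_i(x_i)-x^TQx/2)$ for any $Q\succeq0$. Choose $\lambda>\lambda_{\max}(Q)$. Add a server holding $w$, with potential $\frac12w^T\lambda Q(\lambda I-Q)^{-1}w$ and links $\frac\lambda2|x_i-w_i|^2$. Integrating out $w$ recovers the target, so Theorem 3 applies without diagonal dominance. This covers the precision matrix $\mathbf 1\mathbf 1^T+0.01I$ of Terenin et al., on which uncorrected Jacobi sampling diverges.

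## 4 Discussion

For the targets (1), strong dependence is no obstacle to sampling with stale values. A link of stiffness $J$ and latency $\tau$ acts as a mass of order $J\tau^2$, and the mixing time is bounded by the slowest period of the resulting mechanical system.

The result has limits. The links must be Gaussian, and the rate requires log-concavity. The algorithm is partially asynchronous: lost messages must be resent, and a worker pauses if a delay exceeds $\tau_e$. We count an exact half-turn as one update, as is customary for an exact conditional draw. It is explicit for Gaussian and scalar blocks, but otherwise requires numerical integration, whose error we have not analyzed. Finally, Theorem 5 is a worst-case statement and does not exclude faster methods for particular targets.

## A Appendix: convergence analysis

We first identify the distributed computation with a two-block Markov chain. We then show that, on average over a time window, its entropy is controlled by the two conditional entropies that refreshment dissipates. This parallels the space-time approach to $L^2$ convergence of Cao et al. (2023).

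Write $\gamma$ for a standard Gaussian law and $h$ for differential entropy. We use the variational inequality
$$\mathbb E_\rho f\le\mathrm{KL}(\rho\|q)+\log\mathbb E_qe^f\tag6$$
and the following published results.

**Result 6 (Transport and entropy).** All laws here have densities and finite second moments.

(a) *Brenier and McCann; see Villani (2003).* The $W_2$-optimal coupling of two laws is given by the gradient $T$ of a convex function, and $T$ is almost surely invertible. Every such gradient is optimal between a law and its image. If both entropies are finite, then $\mathbb E\log\det\nabla T(X)=h(T(X))-h(X)$, where $\nabla T$ is the almost-everywhere derivative.

(b) *Caffarelli (2000).* The optimal map from $\gamma$ to an $I$-log-concave law is 1-Lipschitz.

(c) *Fathi (2018).* If $r$ is centered, then $W_2^2(r,r')\le2\mathrm{KL}(r\|\gamma)+2\mathrm{KL}(r'\|\gamma)$. Expanding the squares, every optimally coupled pair $(X,X')$ in $\mathbb R^n$ satisfies the entropic Blaschke–Santaló inequality
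$$h(X)+h(X')\le n\log2\pi+\mathbb E[(X-\mathbb EX)\cdot X'].$$

(d) *See Bakry et al. (2014).* A $D$-log-concave law satisfies the log-Sobolev inequality with constant 1 in the $D$-norm. It also satisfies $\log\mathbb Ee^{f-\mathbb Ef}\le L^2/2$ whenever $f$ is $L$-Lipschitz in that norm. A log-Sobolev inequality implies Talagrand's inequality with the same constant. Talagrand's inequality is preserved by products and by 1-Lipschitz images.

**Definition 7 (Reference chain).** The *even sites* are the workers and the even-numbered beads. The *odd sites* are the other beads. Parity is the same from both ends of a link. Step $t$ of the reference chain updates all even sites and then all odd sites, using the single-site rules of Algorithm 2 and each site's $t$-th random inputs.

**Lemma 8 (Stale values suffice).** Algorithm 2 and the reference chain produce the same iterates $x(t)$.

*Proof.* Fix worker $i$ and a link of latency $\tau$, and let $y_k(s)$ denote values in the reference chain. We claim that after step (i) of tick $t$, entry $k\ge1$ of the worker's copy equals $y_k((t-\lceil k/2\rceil)_+)$. We use induction on $t$ and, within a tick, downward induction on $k$.

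For $k=2\tau$ the entry is the received value, and skipped entries keep their initial values. Otherwise let $s=t-\lceil k/2\rceil\ge1$. When entry $k$ is visited it has time $s-1$. Entry $k+1$ has already been treated in this sweep, and entry $k-1$ has not. If $k$ is odd, both neighbors therefore have time $s$. If $k$ is even, both have time $s-1$. In each case these are the inputs from which the reference chain computes $y_k(s)$.

In particular, step (ii) uses $y_1(t-1)$, as the reference chain does. ∎

Under $\tilde\mu$, the sites of either parity are independent given the others, and each update preserves its conditional law. So the reference chain preserves $\tilde\mu$. With Lemma 8, this proves Theorem 3(a).

Let $\xi$ collect the even sites, and let $z\in\mathbb R^n$ collect the scaled odd beads $\sqrt{4\tau_e}\,y_{e,k}$. Define $B$ by $(B\xi)_{e,k}=\sqrt{\tau_e}(y_{e,k-1}+y_{e,k+1})$, and set
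$$a=z-B\xi.$$
Under $\tilde\mu$, the vector $a$ is standard Gaussian and independent of $\xi$. It plays the role of momentum.

Let $\nu=e^{-U}$ be the $z$-marginal of $\tilde\mu$. Since $\nu$ is a Gaussian convolution, $U$ is bounded below and, by Jensen's inequality, grows at most quadratically. Let $D$ be block diagonal, with block $D_i$ for worker $i$ and $4\tau_eI$ for an even bead of link $e$. Then $\tilde\mu(d\xi\mid z)$ is $D$-log-concave.

**Lemma 9 (Geometry of the extended target).** We have $B^TB\preceq D$. Moreover, $W_2^2(\rho,\nu)\le2\Theta^2\mathrm{KL}(\rho\|\nu)$ for all $\rho$.

*Proof.* First,
$$|B\xi|^2\le\sum_e2\tau_e\sum_{k\text{ odd}}\big(|y_{e,k-1}|^2+|y_{e,k+1}|^2\big)=\xi^TD\xi.$$
Next, put $s_k=k/(2\tau_e)$. Under $\tilde\mu$, the bead $y_{e,k}$ equals $(1-s_k)y_{e,0}+s_ky_{e,2\tau_e}$ plus an independent Brownian bridge at time $s_k$. Hence $z=Lx+Gg$ for matrices $L,G$, with $(x,g)\sim\mu\otimes\gamma$.

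Over odd $k$, both $s_k$ and $1-s_k$ sum to $\tau_e/2$. Convexity therefore gives $|Lx|^2\le2|x|_M^2$. The matrix $GG^T$ has one block for each coordinate of each link, with trace $4\tau_e\sum_{k\text{ odd}}s_k(1-s_k)\le\tau_e^2$. So $\|G\|\le\tau_{\max}$. By Cauchy–Schwarz,
$$|Lx+Gg|^2\le\Theta^2\big(|x|_M^2/C+|g|^2\big).$$
The claim follows from Result 6(d). ∎

Start the reference chain from any law $\alpha_0$ with finite divergence from $\tilde\mu$. Let $\alpha_t$ be its law at time $t$, and let $\beta_t$ be its law after the next update of the even sites. These two laws have the same $z$-marginal $\rho_t$. Define
$$H_t=\mathrm{KL}(\alpha_t\|\tilde\mu),\qquad H^{\rm e}_t=H_t-\mathrm{KL}(\rho_t\|\nu),\qquad H^{\rm o}_t=H^{\rm o}(\beta_t),$$
where $H^{\rm o}(\eta)=\mathbb E_\eta\mathrm{KL}(\eta(da\mid\xi)\|\gamma)$. By the chain rule, $H_t^{\rm e}$ is the conditional divergence of $\xi$ given $z$ under $\alpha_t$.

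**Lemma 10 (Dissipation).** $H_{t+1}\le H_t-p(H_t^{\rm e}+H_t^{\rm o})$.

*Proof.* Let $r$ be any law on a set of ordered sites, and let $q$ be a product law. Let $\kappa_j$ be the conditional divergence of site $j$ given all earlier sites, so that $\sum_j\kappa_j=\mathrm{KL}(r\|q)$. By the chain rule and convexity, the marginals on a set $J$ satisfy $\mathrm{KL}(r_J\|q_J)\le\sum_{j\in J}\kappa_j$.

Redraw the sites outside $J$ from $q$, and apply $q_j$-preserving kernels inside $J$. The resulting divergence is at most $\mathrm{KL}(r_J\|q_J)$. If each site lies in $J$ with probability $1-p$, averaging over $J$ leaves at most $(1-p)\mathrm{KL}(r\|q)$. Apply this to the even sites given $z$, and then to the odd sites given $\xi$. ∎

The next two lemmas bound the correlation $\mathbb E[u(z)\cdot a]$ from opposite sides.

**Lemma 11 (Lower bound from half-turns).** For every vector field $u\in L^2(\rho_t)$,
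$$\tfrac12(\mathbb E_{\alpha_t}+\mathbb E_{\beta_t})[u(z)\cdot a]\ge\mathbb E_{\rho_t}[U(z)-U(z-u(z))]-2H_t^{\rm e}-p\|u\|_{L^2(\rho_t)}\sqrt{H_t^{\rm e}/2}.$$

*Proof.* Fix $z$ and write $u=u(z)$. Let $\mathbb E_*$ denote expectation under $\tilde\mu(\cdot\mid z)$, and let $\kappa$ be the divergence of $\alpha_t(\cdot\mid z)$ from that law. Shifting the Gaussian density gives
$$\delta:=U(z)-U(z-u)=\log\mathbb E_*e^{u\cdot a}-|u|^2/2.$$
Let $\bar a$ be the mean of $a$ under $\alpha_t(\cdot\mid z)$. Let $\bar a'$ be its mean after half-turns at all even sites, and let $a_*=\mathbb E_*a$. The mean of $a$ under $\beta_t(\cdot\mid z)$ is then $(1-p)\bar a'+pa_*$.

Take $v=B^Tu$, so that $v^TD^{-1}v\le|u|^2$ by Lemma 9. Multiplying (3) over the even sites gives $2\log\mathbb E_*e^{-u\cdot(a+a')/4}\le-\delta$, where $a'$ is the value after the half-turns. By (6),
$$u\cdot(\bar a+\bar a')\ge2\delta-4\kappa.$$
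Result 6(d) gives $\log\mathbb E_*e^{u'\cdot(a-a_*)}\le|u'|^2/2$ for every $u'$. Hence $u\cdot a_*\ge\delta$ and, by (6), $|\bar a-a_*|\le\sqrt{2\kappa}$. Therefore
$$u\cdot(\bar a+a_*)\ge2\delta-|u|\sqrt{2\kappa}.$$
Add the last two displays with weights $(1-p)/2$ and $p/2$. Then integrate over $z$ and apply Cauchy–Schwarz. ∎

**Lemma 12 (Upper bound from Blaschke–Santaló).** Let $\mathrm{KL}(\eta\|\tilde\mu)<\infty$, and let $\rho$ be the $z$-marginal of $\eta$. Let $T$ be the optimal map from $\rho$ to $\nu$. Put $u(z)=z-T(z)$ and $m=\mathbb E_\eta[a\mid\xi]$. Then
$$\mathbb E_\eta[u\cdot a]+h(\nu)-h(\rho)\le2H^{\rm o}(\eta)+W_2(\rho,\nu)\,\|m\|_{L^2(\eta)}.$$

*Proof.* Finite divergence implies that $a$ and $z$ have finite second moments, and that $h(\rho)$ and $h(z\mid\xi)$ are finite. Mutual information satisfies $I(\xi;T(z))\le I(\xi;z)<\infty$. So $T(z)$ has a conditional density given $\xi$, and
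$$h(T(z)\mid\xi)\ge h(z\mid\xi)+h(\nu)-h(\rho).$$
Since $T$ is the gradient of a convex function, the pair $(z,T(z))$ remains optimally coupled after conditioning on $\xi$. Also $z-\mathbb E[z\mid\xi]=a-m$. Applying Result 6(c) conditionally gives
$$2h(z\mid\xi)+h(\nu)-h(\rho)\le n\log2\pi+\mathbb E[(a-m)\cdot T(z)].$$
Now $\mathbb E[(a-m)\cdot z]\le\mathbb E|a|^2$ and $2H^{\rm o}(\eta)=\mathbb E|a|^2+n\log2\pi-2h(z\mid\xi)$. Therefore
$$\mathbb E[(a-m)\cdot u]+h(\nu)-h(\rho)\le2H^{\rm o}(\eta).$$
It remains to bound $\mathbb E[m\cdot u]$ by Cauchy–Schwarz. ∎

Let $N$ be as in Theorem 3, so that $N\ge2\sqrt{160}\,\Theta\ge4\pi\Theta$. Put $w_t=\frac2N\sin^2(\pi t/N)$ for $0\le t\le N$. These weights sum to one and vanish at both ends. Sums over $t$ below run from $0$ to $N-1$.

**Proposition 13 (Time-averaged entropy).**
$$\sum_tw_t\mathrm{KL}(\rho_t\|\nu)\le\frac2N\sum_t\Big[(4+2p^2\Theta^2)H_t^{\rm e}+(5+8p^2\Theta^2)H_t^{\rm o}\Big].\tag7$$

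*Proof.* *Step 1: one transport map for the whole window.* Let $\eta=\frac12\sum_tw_t(\alpha_t+\beta_t)$, whose $z$-marginal is $\rho=\sum_tw_t\rho_t$. Take $u$ and $m$ from Lemma 12. Write $K=\mathrm{KL}(\rho\|\nu)$, $W=W_2(\rho,\nu)$ and $P=\sum_tw_tH_t^{\rm e}$. Averaging Lemma 11 gives
$$\mathbb E_\eta[u\cdot a]\ge\mathbb E_\rho U-\mathbb E_\nu U-2P-pW\sqrt{P/2}.$$
Since $K=\mathbb E_\rho U-h(\rho)$ and $\mathbb E_\nu U=h(\nu)$, Lemma 12 yields
$$K\le2P+2H^{\rm o}(\eta)+W\big(\|m\|+p\sqrt{P/2}\big).$$
By Lemma 9, $Wb\le K/2+\Theta^2b^2$ for every $b\ge0$. Hence
$$K\le(4+2p^2\Theta^2)P+4H^{\rm o}(\eta)+4\Theta^2\|m\|^2.\tag8$$

*Step 2: reflections cancel the mean momentum.* Regroup the mixture as
$$\eta=\tfrac12\sum_t(w_t\beta_t+w_{t+1}\alpha_{t+1}).$$
The laws $\beta_t$ and $\alpha_{t+1}$ have the same $\xi$-marginal, and $H^{\rm o}(\alpha_{t+1})\le H^{\rm o}_t$. Conditional divergence is convex, so $H^{\rm o}(\eta)\le\frac2N\sum_tH_t^{\rm o}$.

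Let $m_t=\mathbb E_{\beta_t}[a\mid\xi]$. By (6), $\mathbb E|m_t|^2\le2H_t^{\rm o}$. Each odd site is reflected with probability $1-p$ and redrawn otherwise, so $\mathbb E_{\alpha_{t+1}}[a\mid\xi]=-(1-p)m_t$. Conditioning also on the index $t$ and using Jensen's inequality,
$$\|m\|^2\le\sum_t\frac{(w_t-(1-p)w_{t+1})^2}{w_t+w_{t+1}}H_t^{\rm o}.$$
Each fraction is at most
$$4(\sqrt{w_t}-\sqrt{w_{t+1}})^2+2p^2w_{t+1}\le\frac2N\Big(\frac{4\pi^2}{N^2}+2p^2\Big).$$
Substitute these bounds into (8), and use $w_t\le2/N$ and $16\pi^2\Theta^2\le N^2$. This shows that $K$ is at most the right side of (7), which we call $\Gamma$.

*Step 3: removing the mixture.* Run $r$ independent copies of the network. Together they form a network of the same kind, with the same $\Theta$ by Result 6(d). Because sites refresh independently, its laws are $\alpha_t^{\otimes r}$ and $\beta_t^{\otimes r}$. Steps 1 and 2 therefore give
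$$\mathrm{KL}\Big(\sum_tw_t\rho_t^{\otimes r}\,\Big\|\,\nu^{\otimes r}\Big)\le r\Gamma.$$
The left side equals $r\sum_tw_t\mathrm{KL}(\rho_t\|\nu)$ minus the mutual information between the index $t$ and the sample. That information is at most $\log N$. Divide by $r$ and let $r\to\infty$. ∎

**Theorem 14 (Entropy contraction).** For every $\alpha_0$, we have $H_N\le H_0/2$.

*Proof.* By Lemma 10, $H_t$ is nonincreasing and $\sum_t(H_t^{\rm e}+H_t^{\rm o})\le(H_0-H_N)/p$. Adding $\sum_tw_tH_t^{\rm e}$ to both sides of (7) gives
$$H_N\le\sum_tw_tH_t\le\frac{2(5+8p^2\Theta^2)}{Np}(H_0-H_N)\le H_0-H_N.\qquad∎$$

*Proof of Theorem 3(b) and (c).* The initialization gives $H_0=\mathrm{KL}(\mu_0\|\mu)$, and Lemma 8 gives $\mathrm{KL}(\mu_t\|\mu)\le H_t$. Iterating Theorem 14 proves (b).

For (c), apply Theorem 14 to $\alpha_0=(1+\epsilon f)\tilde\mu$ with $f$ bounded and centered, and let $\epsilon\to0$. It follows that the $N$-step kernel has norm at most $2^{-1/2}$ on centered functions in $L^2(\tilde\mu)$. The integrated autocorrelation time is thus at most $2\sum_{t\ge0}2^{-\lfloor t/N\rfloor/2}\le7N$. ∎

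## B Appendix: construction of half-turns

By the substitution $x\mapsto D^{1/2}x$, we may take $D=I$.

**Proposition 15 (Transport reflection).** Let $q$ be $I$-log-concave, and let $S$ be the optimal map from $\gamma$ to $q$. Then $x'=S(-S^{-1}(x))$ is a half-turn.

This map is reflection about the mean for Gaussian $q$, and quantile reflection in one dimension.

*Proof.* We have $(x,x')=(S(g),S(-g))$ with $g\sim\gamma$, so $q$ is preserved. By Result 6(a) and (b), $0\preceq\nabla S\preceq I$. Thus $f(g)=v\cdot(S(g)-g/2)$ is $|v|/2$-Lipschitz.

Write $x+x'=(S(g)-g)+(S(-g)+g)$, a sum of two identically distributed terms. The Jensen and Cauchy–Schwarz inequalities, followed by a Gaussian shift, give
$$\big(\mathbb Ee^{v\cdot(x+x')/4}\big)^2\le\mathbb Ee^{v\cdot(x+x')/2}\le\mathbb Ee^{f(g)-v\cdot g/2}=e^{|v|^2/8}\,\mathbb Ee^{f(g-v/2)}.$$
Similarly,
$$\mathbb Ee^{-v\cdot x}=\mathbb Ee^{-f(g)-v\cdot g/2}=e^{|v|^2/8}\,\mathbb Ee^{-f(g-v/2)}.$$
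By Result 6(d), the product of the two rightmost expectations is at most $e^{|v|^2/4}$. This proves (3). ∎

**Proposition 16 (Hamiltonian half-turn).** Let $q=e^{-\Psi}$ be $I$-log-concave, with $\Psi\in C^2$ of at most exponential growth. Solve $\ddot x_s=-\nabla\Psi(x_s)$ from $x_0=x$ with an independent $\dot x_0\sim\gamma$. Then $x'=x_\pi$ is a half-turn.

*Proof.* We adapt the second-variation computation of Lu (2026). The flow preserves $q\otimes\gamma$. Fix $v$, let $\Lambda=\log\mathbb E_qe^{-v\cdot x}$, and let $\sigma=e^{-v\cdot x-\Lambda}q$. It suffices to prove that
$$\tfrac12v\cdot\mathbb E(x_0+x_\pi)\le\tfrac12|v|^2-\Lambda+2\kappa\tag9$$
whenever $(x_0,\dot x_0)$ has a compactly supported law with divergence $\kappa<\infty$ from $q\otimes\gamma$. Indeed, (3) follows on tilting $q\otimes\gamma$ by $e^{v\cdot(x_0+x_\pi)/4}$, restricting to a ball, and letting the ball grow.

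*Smoothing.* Energy conservation keeps $(x_s,\dot x_s)$ in a fixed compact set. Let $Y=x_s+\epsilon g$ with $g\sim\gamma$ independent, and let $r=r_s$ be its density. Given $Y=y$, let $b(y)$ and $\Sigma(y)$ be the mean and covariance of $\dot x_s$, and let $f(y)$ be the mean of $\nabla\Psi(x_s)$. These conditional laws are exponential tilts of a compactly supported measure. So $b,\Sigma,f$ and their $y$-derivatives are bounded, and $\nabla\log r$ grows at most linearly. Differentiation gives
$$\partial_sr+\operatorname{div}(rb)=0,\qquad\partial_sb+(b\cdot\nabla)b=-f-\operatorname{div}(r\Sigma)/r.$$
The flow $Z_s$ of $b$, started from $r_0$, therefore has law $r_s$. Its acceleration is the right side of the second equation.

*Second variation.* Let $G(s)=\frac12W_2^2(r_s,\sigma)$. Fix $s$, and let $T$ be the optimal map from $r_s$ to $\sigma$. The $C^2$ function $\omega(t)=\frac12\mathbb E|Z_t-T(Z_s)|^2$ lies above $G$ and touches it at $s$. It satisfies
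$$\omega''(s)=\mathbb E|b|^2+\int(T(y)-y)\cdot\operatorname{div}(r\Sigma)\,dy+\mathbb E[(T(Y)-Y)\cdot\nabla\Psi(x_s)].$$
Integrate by parts with cutoffs, which can be removed because $T\in L^2(r)$. The singular part of the derivative of $T$ is positive semidefinite, so the integral is at most $\mathbb E[\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla T)]$.

In dimension $d$ we have $\operatorname{tr}(\Sigma\nabla T)\ge d+\log\det\Sigma+\log\det\nabla T$. Gaussians maximize entropy for a given covariance, so
$$\mathbb E\big[|b|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\big]\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\dot x_s\mid Y)\,\|\,\gamma\big)\le2\kappa.$$
By Result 6(a), the first two terms of $\omega''(s)$ sum to at most $2\kappa+h(r)-h(\sigma)$. Also $h(r)\le\mathbb E\Psi(Y)$.

In the third term, $T(Y)-Y$ may be replaced by $T(Y)-x_s$, because $g$ is centered and independent of $x_s$. Strong convexity then bounds this term by $\mathbb E_\sigma\Psi-\mathbb E\Psi(x_s)-\frac12\mathbb E|T(Y)-x_s|^2$.

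As $\epsilon\to0$, both $\mathbb E\Psi(Y)-\mathbb E\Psi(x_s)$ and $\frac12\mathbb E|T(Y)-x_s|^2-G(s)$ tend to zero uniformly in $s$. Thus
$$\omega''(s)+G(s)\le c_\epsilon,\qquad c_\epsilon=2\kappa+\mathrm{KL}(\sigma\|q)+o(1).$$

*Half a period.* Choose $\Phi$ with $\Phi''=G-c_\epsilon$. At each point, the continuous function $F=G+\Phi$ is touched from above by a $C^2$ function whose second derivative there is nonpositive. So $F$ is concave, and comparison with its chord gives $F(0)+F(\pi)\le\int_0^\pi F(s)\sin s\,ds$. Integrating the $\Phi$ term by parts twice turns this into
$$G(0)+G(\pi)\le2c_\epsilon.$$
Finally, let $m_\sigma$ be the mean of $\sigma$. Then $\mathrm{KL}(\sigma\|q)=-v\cdot m_\sigma-\Lambda$, and
$$G(s)\ge\tfrac12|\mathbb Ex_s-m_\sigma|^2\ge v\cdot(\mathbb Ex_s-m_\sigma)-\tfrac12|v|^2.$$
Substituting and letting $\epsilon\to0$ gives (9). ∎

## C Appendix: proof of the lower bound

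Use the model (4) with no likelihood and with gaps $\delta_k=\tau_k/\ell\le1$. Replace $x_0^2/2$ by $(x_0-\theta)^2/2$, and call the resulting target $\mu^\theta$. Here $\varsigma=\ell$ everywhere, so (5) gives $C\le6\ell^2$ and $\Theta^2\le13\ell^2$ for every $\theta$.

Take the targets $\mu^{+1}$ and $\mu^{-1}$. Take the initial law $\mu^0$, whose divergence from each of them is $1/2$. Suppose that $t<\frac\Theta8\log\frac1\varepsilon$. Since $\Theta\le4\ell$, this implies $t<\Delta$.

Only the first worker is told $\theta$, and this information needs $\Delta$ ticks to reach the last worker. So the last worker's output at tick $t$ has the same law for both targets. Its marginal under $\mu^\theta$ is $N(\theta e^{-\Delta/\ell},1)$. For one sign of $\theta$, the mean of the output therefore misses the target mean by at least $e^{-\Delta/\ell}$, unless the output has no mean and the divergence is infinite. By (6), for that sign,
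$$\mathrm{KL}(\mu_t\|\mu^\theta)\ge\tfrac12e^{-2\Delta/\ell}=\varepsilon\,\mathrm{KL}(\mu_0\|\mu^\theta).$$
This proves Theorem 5. ∎
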